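# Memory in Latent MDPs is Worth $H^{\Theta(M)}$: Dimension-Free Guarantees via Backward Elimination

Claude

*Autonomous unpublished manuscript*

## Abstract

Acting well in a Latent Markov Decision Process (LMDP) requires memory. Yet Kwon, Mannor, Caramanis and Efroni showed that memoryless policies suffice to *compare* two LMDPs. With $M$ contexts, $S$ states, $A$ actions and horizon $H$, memory increases their total-variation distance by a factor of at most $M(2H^2MSA)^{2M-1}$. We ask for the true size of this factor, which we call the price of memory.

We bound it independently of $S$ and $A$, and show that its worst-case value lies between $\binom{H-2}{2M-2}$ and $4^M\binom{H+2M-3}{2M-1}$. At horizon $4M$ the price is therefore exponential in $M$. With polynomially many states it drops to $\exp(\tilde O(\sqrt M))$, but remains superpolynomial. Finally, we show that sufficiency fails for the squared Hellinger distance, which determines the number of episodes needed to test two models. There the worst-case price is exactly $A^{H-1}$, already with two contexts.

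## 1 Introduction

A reinforcement learning agent often faces an environment with a hidden attribute that is constant over an episode, such as the type of a user or the condition of a patient. An LMDP [2] models this by drawing one of $M$ MDPs at the start of each episode and concealing the draw. Past observations carry evidence about this context, so optimal policies depend on the history.

Learning an LMDP takes exponentially many episodes in $M$ in the worst case [2]. Positive results are known under separation assumptions [2, 4], and when the contexts share their transitions [3]. Kwon et al. [1] obtained polynomial sample complexity for every fixed $M$ with neither assumption.

Their algorithm, `LMDP-OMLE`, stops when no *memoryless* policy separates two plausible models. Their Lemma 4.4 justifies this rule. If every memoryless policy gives total-variation (TV) distance at most $\epsilon$, then every policy gives distance at most
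$$M(2H^2MSA)^{d}\,\epsilon,\qquad d:=2M-1. \tag{1}$$

The constant in (1) resembles the lower bound for learning, but that bound does not explain it. Learning is hard because the agent must search for an unknown action sequence. In (1), the policy may be tailored to both models, and only memory is withheld. This leads to our question:

> *How much better can a policy with memory tell two given LMDPs apart?*

To our knowledge, (1) is the best published bound that is polynomial in $H$, and no lower bound has appeared.

### 1.1 Technical Challenges

**Challenge 1: Coverage Pays for States and Actions.** The proof of (1) mixes over policies that reach individual states, and it randomizes actions at $d$ checkpoints. Each checkpoint costs a factor $SA$. A dimension-free proof must treat all states with one policy.

**Challenge 2: A Fixed Context Cannot Be Reused.** In a general partially observed MDP, a hidden state can store an observation, check that the agent recalls it, and reset. A latent context never resets. The direct construction of $k$ independent memory tests uses $2^k$ contexts, so an exponent linear in $M$ requires the tests to share contexts.

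**Challenge 3: Losses Compound over Time.** Removing memory at one time step costs a factor polynomial in $M$. To avoid a loss exponential in $H$, we must treat many steps for a single such factor.

### 1.2 Overview of Our Contribution

We prove the following bounds on the worst-case price of memory.

| Setting | Lower bound | Upper bound |
|---|---|---|
| TV, any number of states | $\binom{H-2}{2M-2}$ | $4^M\binom{H+2M-3}{2M-1}$ |
| TV, $H=4M$, $3\le S\le \mathrm{poly}(M)$ | $M^{(1-o(1))\log_2M}$ | $\exp(\tilde O(\sqrt M))$ |
| Squared Hellinger, $M\ge2$, $S\ge 2$ | $A^{H-1}$ | $A^{H-1}$ |

The first row removes $S$ and $A$ from (1), halves the exponent of $H$, and shows that at most one more power of $H$ can be saved. The second row shows that, with few states and $H=O(M)$, the exponential dependence on $M$ is avoidable but a polynomial one is impossible. The third row shows that the choice of TV distance in (1) is essential.

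## 2 Preliminaries

**Definition 2.1 (LMDP).** An LMDP $\theta$ has finite state, action and reward sets. For each $m\in[M]$ it has a weight $w_m$, an initial law $\nu_m$, and kernels $P_{m,t}(y\mid s,a)$ for $t\in[H]$. The *outcome* $y=(r,s')$ is a reward and a next state. Context $m$ is drawn with probability $w_m$, governs the whole episode, and is not observed.

A trajectory is $\mathcal T=(s_1,a_1,y_1,\dots,a_H,y_H)$. A history $h$ at time $t$ is the prefix preceding $a_t$. We write $\Pi$ for the class of all policies, and $\Pi_{\rm mls}$ for those that use only $(t,s_t)$. For two models $\theta,\theta'$, let $\mathrm{TV}(\pi)$ be the TV distance between their trajectory laws under $\pi$.

**Definition 2.2 (Price of Memory).** $\Gamma(M,H,S)$ is the least constant such that
$$\max_{\pi\in\Pi}\mathrm{TV}(\pi)\le\Gamma(M,H,S)\max_{\pi\in\Pi_{\rm mls}}\mathrm{TV}(\pi)$$
for all pairs of LMDPs with horizon $H$, at most $M$ contexts each, and at most $S$ states. Set $\Gamma(M,H):=\sup_S\Gamma(M,H,S)$.

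In [1], kernels are stationary, and the reward and next state are conditionally independent. Our upper bounds cover that model directly. Our lower bounds transfer at twice the horizon with $O(HS^2A)$ states. To see this, add a clock to the state and split each step in two. The first half draws $s'$ and moves to $(t,s,a,s')$. The second ignores its action, draws the reward given $(m,t,s,a,s')$, and moves to $(t+1,s')$. Both maxima are unchanged.

**Notation.** Let $\pi(h)$ and $\pi(\mathcal T)$ denote the product of the action probabilities along $h$ and $\mathcal T$. Every objective below has the form $\sum_{\mathcal T}\pi(\mathcal T)F(\mathcal T)$. This is affine in each action distribution separately, so its maxima over $\Pi$ and $\Pi_{\rm mls}$ are attained by deterministic policies. We write $\odot$ for the coordinatewise product and $\mathbf 1$ for the all-ones vector.

## 3 New Perspective on Memoryless Policies: Backward Elimination

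We argue by induction on the number of contexts. The intermediate objects are not probability models, so we work in a larger class.

**Definition 3.1 (Signed System).** A signed system $\Sigma$ of rank $N$ has finitely many states and, at each time and state, a finite nonempty set of actions. Each action has finitely many outcomes $y$, and each outcome names a next state $s'(y)$. There are arbitrary vectors $u_0(s),u_t(s,a,y)\in\mathbb R^N$. Let $\Phi(h)$ be the coordinatewise product of these vectors along $h$, and put
$$f(\mathcal T)=\langle\Phi(\mathcal T),\mathbf 1\rangle,\qquad \|f\|_\pi=\sum_{\mathcal T}\pi(\mathcal T)|f(\mathcal T)|.$$
The maxima of $\|f\|_\pi$ over $\Pi$ and $\Pi_{\rm mls}$ are $V(\Sigma)$ and $V_{\rm mls}(\Sigma)$.

Two LMDPs give a system of rank $2M$. Stack their kernels, and take $u_0(s)=\big((w_m\nu_m(s))_m,(-w'_m\nu'_m(s))_m\big)$. Then $\|f\|_\pi=2\,\mathrm{TV}(\pi)$.

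**Lemma 3.2 (Backward Elimination).** Every signed system of rank $N$ and horizon $H\ge2$ satisfies
$$V(\Sigma)\le G(N,H)\,V_{\rm mls}(\Sigma),\qquad G(N,H):=\sum_{j=0}^{N-1}2^j\binom{H-2+j}{j}.$$

Eliminating contexts one at a time is an idea from [1], where it is done forward in time against a behavior policy. We run dynamic programming backward for one context and subtract a multiple of the resulting value vector. No coverage is needed.

**Theorem 3.3 (Dimension-Free Price of Memory).** For $H\ge2M$,
$$\binom{H-2}{2M-2}\le\Gamma(M,H)\le4^M\binom{H+2M-3}{2M-1}.$$
The lower bound holds with two actions and with transitions shared by all contexts of both models.

For $H\ge 2d$, this gives
$$(H/d)^{d-1}\le\Gamma(M,H)\le2(3eH/d)^d.$$
In particular, $\Gamma(M,4M)=2^{\Theta(M)}$.

**Remark 3.4 (Consequence for `LMDP-OMLE`).** For $M\ge2$ and $H\ge2d$, the stopping threshold in [1] can be raised by a factor $(M^2SAH/5)^d$ with the same guarantee at termination. The sample bound of [1] scales with the inverse square of this threshold, up to logarithms.

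## 4 The Price of Memory with Few States

### 4.1 A Subexponential Upper Bound

The lower bound of Theorem 3.3 uses more states than the price it achieves. The next result shows that a large state space is necessary for an exponential price.

**Theorem 4.1 (Few States).** For every $k\in[H]$,
$$\Gamma(M,H,S)\le S^{k-1}(2M)^{\lceil H/k\rceil(4\lceil\log_2k\rceil+1)}.$$
Consequently, for $S\ge2$ and $B=\log(2M)\log(2H)$,
$$\log\Gamma(M,H,S)=O\big(B+\sqrt{HB\log S}\big).$$

At horizon $4M$, a price of $2^{\Omega(M)}$ thus requires $2^{\Omega(M/\log^2M)}$ states.

### 4.2 No Polynomial Bound

**Theorem 4.2 (Three States).** If $2^k\le M$ and $1\le k<H$, then
$$\Gamma(M,H,3)\ge\lfloor (H-1)/k\rfloor^k.$$
Two actions suffice.

Taking $k=\lfloor\log_2M\rfloor$ and $H=4M$ shows that no polynomial in $(M,S,A,H)$ can replace the constant in (1).

### 4.3 Failure of Sufficiency in Hellinger Distance

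Let
$$\mathrm{Hel}^2(\pi)=\tfrac12\sum_{\mathcal T}\Big(\sqrt{\mathbb P^\pi_\theta(\mathcal T)}-\sqrt{\mathbb P^\pi_{\theta'}(\mathcal T)}\Big)^2.$$
It is standard that testing $\theta$ against $\theta'$ with constant error, using policies from a given class, takes $\Theta(1/\max_\pi\mathrm{Hel}^2(\pi))$ episodes. Maximum likelihood guarantees are also naturally stated in this distance. One might therefore hope for a Hellinger version of (1).

**Theorem 4.3 (Hellinger Price of Memory).** Over pairs of distinguishable LMDPs with $M$ contexts, $A$ actions, $S\ge2$ states and horizon $H\ge2$,
$$\sup_{\theta,\theta'}\frac{\max_{\Pi}\mathrm{Hel}^2}{\max_{\Pi_{\rm mls}}\mathrm{Hel}^2}=\begin{cases}1,&M=1,\\A^{H-1},&M\ge2.\end{cases}$$

With two contexts, memory improves TV distance by a factor of only $O(H^3)$. It can still reduce the number of test episodes by a factor exponential in $H$.

## 5 Proof Sketch

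We outline the two least direct arguments. Complete proofs are in the appendices.

**The lower bound of Theorem 3.3.** The initial state is a leaf of a binary tree, and the state then walks to the root. At each node, the agent should name the child it came from. A deterministic memoryless policy succeeds for at most one leaf.

We enforce this task with few contexts by treating the tree as a binary search for a number attached to the leaf. Action 1 flips a coin at a risk determined by the current node's search threshold. The nodes where 1 is correct are exactly the safest nodes on the path. The contexts only need to ensure that too few coins reveal nothing, and moment matching achieves this.

**Theorem 4.1.** We divide time into $k$ blocks and fix the states at their boundaries, at cost $S^{k-1}$. The blocks now interact only through a product of vectors in $\mathbb R^{2M}$. Since this product commutes, the prefixes of all blocks can be grouped into one vector and their suffixes into another. A decoupling inequality in dimension $2M$ then removes memory at one position of *every* block at once. We repeat this at most $\lceil H/k\rceil$ times.

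## 6 Additional Related Work

**Memory and adaptivity.** Kiefer and Tang [9] study when memoryless strategies can witness the inequivalence of labelled MDPs. Their questions are qualitative. Mutti et al. [10] study the need for history dependence under nonlinear objectives in a single MDP. Bergh, Datta and Salzmann [11] exhibit an advantage of adaptivity in the error exponent of composite channel discrimination.

**Off-policy evaluation.** Exponential lower bounds are known for history-dependent target or logging policies under partial observability [12, 13]. There the data-collecting policy is prescribed, whereas ours is optimized.

**Techniques.** Our tree is the mistake tree for thresholds from online learning [6]. Moment matching is standard for mixtures and is used for LMDP lower bounds in [3]. Appendix A relies on barycentric spanners [5]. Its halving argument parallels identity testing for branching programs [7], and its decoupling inequality is a relative of the information-ratio bound for linear bandits [8].

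## 7 Conclusion and Future Work

For fixed $M$, we determined the dimension-free price of memory to within one power of $H$. We also showed how it changes with few states and under Hellinger distance. Three questions remain.

**The Last Power of $H$.** Lemma 3.2 has the exact order $H^{N-1}$ for signed systems (Remark B.1). For pairs of LMDPs, we do not locate the exponent within $[2M-2,\,2M-1]$.

**Few States.** Theorems 4.1 and 4.2 leave a gap between quasi-polynomial and subexponential growth. We conjecture that the former is correct.

**Large Distances.** Our lower bounds use very unlikely transitions, so the distances involved are tiny. They constrain linear inequalities such as (1). Better nonlinear bounds may hold when $\max_\Pi\mathrm{TV}$ is a constant.

## Appendix A: Additional Preliminaries

This appendix is used only for Theorem 4.1.

Every compact subset of $\mathbb R^N$ contains a *barycentric spanner* [5]. This is a linearly independent list of its points such that every point of the set is a combination of them with coefficients in $[-1,1]$.

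For $p\in\{1/2,1\}$, a *$p$-gauge* is a finite sum $q(\alpha)=\sum_v|\langle\alpha,\beta_v\rangle|^p$ on $\mathbb R^N$. It is subadditive and satisfies $q(c\alpha)=|c|^pq(\alpha)$.

**Lemma A.1.** For each $p$-gauge $q$, there are vectors $e_j$ and linear functionals $\ell_j$, at most $N$ of each, such that for all $\alpha$,
$$q(e_j)\le1,\qquad|\ell_j(\alpha)|^p\le q(\alpha),\qquad q\Big(\alpha-\sum_j\ell_j(\alpha)e_j\Big)=0.$$

*Proof.* Let $E$ be the span of the $\beta_v$. The set $\{\alpha\in E:q(\alpha)\le1\}$ is compact and spans $E$. Take a barycentric spanner $(e_j)$ of it, and let $\ell_j(\alpha)$ be the coordinates of the orthogonal projection of $\alpha$ onto $E$. The projection preserves $q$, so the second claim follows by scaling. The third holds because $q$ vanishes on $E^\perp$. ∎

**Lemma A.2 (Selection).** For finitely many $p$-gauges $q_\sigma$ and vectors $\alpha_u$,
$$\sum_u\max_\sigma q_\sigma(\alpha_u)\le N^2\max_\sigma\sum_uq_\sigma(\alpha_u).$$

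*Proof.* Lemma A.1 and subadditivity give $q_\sigma\le\sum_j|\ell_{\sigma,j}|^p$. Take a barycentric spanner $\ell^{(1)},\dots,\ell^{(r)}$ of all the $\ell_{\sigma,j}$, where $\ell^{(i)}$ comes from $\sigma_i$. Then
$$|\ell_{\sigma,j}|^p\le\sum_i|\ell^{(i)}|^p\le\sum_iq_{\sigma_i}.$$
Hence $\max_\sigma q_\sigma\le N\sum_{i\le r}q_{\sigma_i}$. Sum over $u$ and use $r\le N$. ∎

From now on, $\lambda:=\lceil\log_2k\rceil$.

**Lemma A.3 (Halving).** Consider a signed system with one state, rank $N$ and horizon $k$. For the objective $\sum_{\mathcal T}\pi(\mathcal T)|f(\mathcal T)|^p$, some fixed action sequence achieves at least $N^{-2\lambda}$ times the optimum.

*Proof.* Divide time into consecutive intervals of length $2^j$, truncated at $k$. Call a deterministic policy *$j$-local* if each action depends only on earlier outcomes in its own interval. Every deterministic policy is $\lambda$-local, and $0$-local policies are fixed sequences.

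Take a $j$-local policy with $j\ge1$. Let $u$ list the outcomes in the first $2^{j-1}$ steps of every interval. These outcomes determine the actions at those steps. Let $\alpha_u$ be the product of the corresponding vectors and $u_0$.

For fixed $u$, the policy induces a $(j-1)$-local policy $\sigma(u)$ on the remaining steps. For any such policy $\sigma$, let $\beta_{\sigma,v}$ be the product of the vectors at those steps when their outcomes are $v$. Put $q_\sigma(\alpha)=\sum_v|\langle\alpha,\beta_{\sigma,v}\rangle|^p$.

Since $\odot$ commutes, the objective equals $\sum_uq_{\sigma(u)}(\alpha_u)$. By Lemma A.2, one fixed $\sigma$ loses at most a factor $N^2$. The resulting policy is $(j-1)$-local. Iterate $\lambda$ times. ∎

**Lemma A.4 (Product Measures).** Let $f(x)=\langle\bigodot_{i=1}^k\Phi_i(x_i),\mathbf 1\rangle$ on a finite product set, with $\Phi_i(x_i)\in\mathbb R^N$. There is a product probability measure $\mu$ such that
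$$\sum_x|f(x)|\le N^{4\lambda}\Big(\sum_x\sqrt{\mu(x)|f(x)|}\Big)^2.$$

*Proof.* We may assume $F:=\sum_x|f(x)|>0$. Put $\nu=|f|/F$. Build a one-state system whose actions at step $i$ are the conditional laws $\nu(\cdot\mid x_{<i})$ of $x_i$. Give action $\mu_i$ and outcome $x_i$ the vector $\mu_i(x_i)\Phi_i(x_i)$.

With $p=1/2$, choosing the correct conditional law at every step achieves $\sum_x\sqrt{\nu(x)|f(x)|}=\sqrt F$. A fixed action sequence is a product measure $\mu$, and it achieves $\sum_x\sqrt{\mu(x)|f(x)|}$. Apply Lemma A.3 and square. ∎

**Lemma A.5 (Decoupling).** Let $(\alpha,q)$ be a finitely supported random pair consisting of a vector and a $1$-gauge. Let $\bar q$ be the mean gauge. Then
$$\big(\mathbb E\sqrt{q(\alpha)}\big)^2\le N\,\mathbb E\,\bar q(\alpha).$$

*Proof.* Apply Lemma A.1 to $\bar q$. Every $q$ in the support vanishes wherever $\bar q$ does. Therefore
$$q(\alpha)\le\sum_j|\ell_j(\alpha)|\,q(e_j)\le\bar q(\alpha)\sum_jq(e_j).$$
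Now use Cauchy–Schwarz and $\sum_j\bar q(e_j)\le N$. ∎

## Appendix B: Proofs for Section 3

### B.1 Proof of Lemma 3.2

We induct on $N$, for all horizons at once. At rank zero, $f=0$ and there is nothing to prove.

**Dynamic programming for coordinate $N$.** Put $W_{H+1}(s)=\mathbf 1$. For $t=H,\dots,1$ and any function $\xi$ from outcomes to $[-1,1]$, define
$$Q_t(s,a,\xi)=\sum_y\xi(y)\,u_t(s,a,y)\odot W_{t+1}(s'(y)).$$
Choose $(a^*,\xi^*)$ to maximize the $N$-th coordinate, and set $W_t(s)=Q_t(s,a^*,\xi^*)$. The actions $a^*$ form a memoryless policy $\pi^*$. Two properties follow.

- **(a)** For every $(a,\xi)$, there is $x\in[-1,1]$ such that $Q_t(s,a,\xi)-xW_t(s)$ has zero $N$-th coordinate. Indeed, both $\xi$ and $-\xi$ are admissible, so $|Q_t(s,a,\xi)_N|\le W_t(s)_N$.
- **(b)** Let $h$ be a history at time $t$ ending in $s$. Then $|\langle\Phi(h),Q_t(s,a,\xi)\rangle|$ is at most the sum of $|f(\mathcal T)|$ over the trajectories that extend $h$ by $a$ and then follow $\pi^*$. Indeed, unrolling the recursion writes this inner product as a combination of those $f(\mathcal T)$ with coefficients in $[-1,1]$.

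**Telescoping.** Let $\pi$ be an optimal deterministic policy. We define multipliers $x(h)\in[-1,1]$ backward in time, starting from $x(\mathcal T)=\operatorname{sign}f(\mathcal T)$.

For $h$ at time $t$ ending in $s$, let $a_h$ be the action of $\pi$, and let $\xi_h(y)=x(h,a_h,y)$. By (a), we can choose $x(h)$ so that
$$\rho_h:=Q_t(s,a_h,\xi_h)-x(h)W_t(s)$$
has zero $N$-th coordinate.

With sums running over histories at time $t$, put
$$D_t=\sum_h\pi(h)\,x(h)\,\langle\Phi(h),W_t(s_t)\rangle.$$
Then $D_{H+1}=V(\Sigma)$. Grouping histories at time $t+1$ by their prefix at time $t$ gives
$$D_{t+1}=\sum_h\pi(h)\langle\Phi(h),Q_t(s_t,a_h,\xi_h)\rangle,\qquad D_{t+1}-D_t=\sum_h\pi(h)\langle\Phi(h),\rho_h\rangle. \tag{2}$$
A history at time 1 is just a state, so (b) gives $D_2\le V_{\rm mls}(\Sigma)$.

**Reducing the rank.** For $2\le t\le H$, define a system $\Sigma_t$ of horizon $t$. Its initial vectors and first $t-1$ steps are those of $\Sigma$. At time $t$ and state $s$, it has one action for each history $h'$ at time $t$ that ends in $s$. This action has a single outcome, with vector $\rho_{h'}$. If there is no such history, use one action with the zero vector.

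All the last-step vectors vanish in coordinate $N$. We may therefore delete that coordinate, so $\Sigma_t$ has rank $N-1$.

One policy for $\Sigma_t$ follows $\pi$ and then selects its own history. By (2),
$$D_{t+1}-D_t\le V(\Sigma_t).$$

A deterministic memoryless policy $\psi$ for $\Sigma_t$ selects some $h'=h'(s)$ at time $t$. For each $h$ ending in $s$,
$$|\langle\Phi(h),\rho_{h'}\rangle|\le|\langle\Phi(h),Q_t(s,a_{h'},\xi_{h'})\rangle|+|\langle\Phi(h),W_t(s)\rangle|.$$
Multiply by $\psi(h)$, sum over $h$, and apply (b). The first sum is at most the value in $\Sigma$ of following $\psi$ before time $t$, playing $a_{h'(s_t)}$, and then following $\pi^*$. The second is at most the value of switching from $\psi$ to $\pi^*$ at time $t$. Both policies are memoryless, so
$$V_{\rm mls}(\Sigma_t)\le2V_{\rm mls}(\Sigma).$$

The induction hypothesis now gives
$$V(\Sigma)\le\Big(1+2\sum_{t=2}^HG(N-1,t)\Big)V_{\rm mls}(\Sigma).$$
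The factor in parentheses equals $G(N,H)$, because $\sum_{t=2}^H\binom{t-2+j}{j}=\binom{H-1+j}{j+1}$. ∎

### B.2 Proof of Theorem 3.3

The upper bound is Lemma 3.2 with $N=2M$, since $\binom{H-2+j}{j}$ is nondecreasing in $j$. The lower bound is trivial for $M=1$, so let $M\ge2$.

**Contexts.** For $j=0,\dots,d$, context $j$ has weight $2^{1-d}\binom dj$ and a $\pm1$ coin that shows $+1$ with probability $j/d$. The $M$ even contexts form $\theta$, and the $M$ odd contexts form $\theta'$.

The sum $\sum_j(-1)^j\binom djg(j/d)$ vanishes for every polynomial $g$ of degree less than $d$, and is nonzero for $g(x)=x^d$. Hence fewer than $d$ flips have the same law in both models. Exactly $d$ flips have some TV distance $\Delta>0$ that depends only on $d$.

**Costs.** Let $n=H-2$. Let $\mathcal B\subset\{0,1\}^n$ be the set of strings with exactly $d-1$ ones, and put $K=|\mathcal B|=\binom{H-2}{2M-2}$. Define the positive integers
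$$c_i(b)=2^i-1+\sum_{j>i}2^jb_j.$$
Note that $c_i(b)$ depends only on the suffix $b_{>i}$.

Put $\zeta=\sum_{j=1}^n2^jb_j$. If $b_i=1$, then $\zeta\ge c_i(b)+1$. If $b_i=0$, then $\zeta\le c_i(b)-1$. Thus the $d-1$ costs on $\operatorname{supp}b$ are strictly smaller than all the others. Writing $C(b)$ for their sum, we obtain
$$\sum_{i\in I}c_i(b)\ge C(b)+1\quad\text{whenever }|I|\in\{d-1,d\}\text{ and }I\ne\operatorname{supp}b. \tag{3}$$

**Dynamics.** Fix $\eta\in(0,1)$. The transitions are the same in every context, and all unspecified rewards are zero.

- The initial state is $b\in\mathcal B$ with probability $\eta^{-C(b)}/Z$, where $Z$ normalizes. The first action has no effect.
- At time $i+1$, for $i\in[n]$, a surviving agent is in state $b_{>i}$. Under action 0 it survives.
- Under action 1 it survives with probability $\eta^{c_i(b)}$, in which case its reward is a fresh coin flip. Otherwise it enters an absorbing sink.
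- At time $H$, a surviving agent receives one more coin flip.

Under a policy that ignores rewards, the state–action sequence is independent of the context. Hence $\mathrm{TV}(\pi)$ is the expectation, over this sequence, of the TV distance between the laws of the observed flips.

**With memory.** Play $b_i$ at time $i+1$. Given $b$, the agent survives with probability $\eta^{C(b)}$ and then sees exactly $d$ flips. The distance is $K\Delta/Z$.

**Without memory.** Fix a deterministic memoryless policy. Let $I(b)$ be the set of $i$ at which it plays 1 along the surviving path from $b$. Whether $i\in I(b)$ depends only on $b_{>i}$. The equation $I(b)=\operatorname{supp}b$ therefore determines $b_n,b_{n-1},\dots,b_1$ in turn. It holds for at most one $b$, which contributes $\Delta/Z$.

Consider any other $b$. If $|I(b)|<d-1$, the agent sees fewer than $d$ flips, and $b$ contributes nothing. Otherwise, seeing $d$ flips requires surviving the first $\min(|I(b)|,d)$ uses of action 1. By (3), this has probability at most $\eta^{C(b)+1}$, so $b$ contributes at most $\eta/Z$.

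The ratio of the two maxima is at least $K\Delta/(\Delta+K\eta)$, which tends to $K$ as $\eta\to0$. ∎

**Remark B.1 (Tightness of Lemma 3.2).** For signed systems of rank $N\ge2$, take $d=N-1$ and use strings with $d$ ones. Omit the final flip, and give every transition to the sink the zero vector. Only surviving trajectories now count, and they need at least $d$ uses of action 1. The same calculation gives the ratio $\binom{H-2}{N-1}$.

## Appendix C: Proofs for Section 4

### C.1 Proof of Theorem 4.1

We work with the signed system of rank $N=2M$. Divide $[H]$ into $k$ consecutive nonempty blocks of length at most $L=\lceil H/k\rceil$. Pad each block to length $L$ with idle steps that keep the state and have vector $\mathbf 1$.

**Step 1: Fixing the boundary states.** Let $z=(z_2,\dots,z_k)$ list the states at the starts of blocks $2,\dots,k$. Under an optimal policy, the trajectories with some fixed $z$ contribute at least $S^{-(k-1)}V(\Sigma)$. Fix this $z$, and let $J(\pi)\le\|f\|_\pi$ be the contribution of these trajectories under $\pi$.

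The trajectories that agree with $z$ form a product set $X_1\times\dots\times X_k$ of block trajectories. On this set, $f(x)=\langle\bigodot_i\Phi_i(x_i),\mathbf 1\rangle$, with $u_0$ included in $\Phi_1$.

**Step 2: Removing memory between blocks.** Form a one-state system of horizon $k$. An action at step $i$ is a deterministic policy $\sigma$ for block $i$. Its outcomes are the $x_i\in X_i$, with vectors $\sigma(x_i)\Phi_i(x_i)$. Lemma A.3 with $p=1$ gives a deterministic policy $\pi$ that uses only the history within the current block and satisfies
$$J(\pi)\ge N^{-2\lambda}S^{-(k-1)}V(\Sigma).$$

**Step 3: Removing memory at position $j$ of every block.** Suppose $\pi$ is such a policy and is already memoryless after position $j$ in each block. We make it memoryless at position $j$, losing a factor of at most $N^{4\lambda+1}$.

Let $h_i$ be the history within block $i$ at position $j$. Let $s^i$ be its last state and $a^i(h_i)$ the action of $\pi$. Define two vectors.

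- $\alpha_i(h_i)$ is the product of the vectors along $h_i$. It is set to zero if $h_i$ disagrees with $\pi$ or $z$.
- $\beta_i(s^i,a^i,v_i)$ is the product of the vectors from position $j$ onward, when action $a^i$ is followed by the continuation $v_i$. It is set to zero if $v_i$ disagrees with the later actions of $\pi$ or with $z$.

The later actions are memoryless, so $\beta_i$ has no further dependence on $h_i$.

Write $\boldsymbol h,\boldsymbol s,\boldsymbol a,\boldsymbol v$ for the tuples over all blocks, and put
$$\alpha(\boldsymbol h)=\bigodot_i\alpha_i(h_i),\qquad q_{\boldsymbol s,\boldsymbol a}(\alpha)=\sum_{\boldsymbol v}\Big|\Big\langle\alpha,\bigodot_i\beta_i(s^i,a^i,v_i)\Big\rangle\Big|.$$
Then $J(\pi)=\sum_{\boldsymbol h}q_{\boldsymbol s,\boldsymbol a(\boldsymbol h)}(\alpha(\boldsymbol h))$.

Apply Lemma A.4 with coordinates $(h_i,v_i)$ and vectors $\alpha_i(h_i)\odot\beta_i(s^i,a^i(h_i),v_i)$. Then sum out $\boldsymbol v$ by Cauchy–Schwarz. This gives a product law $\mu(\boldsymbol h)=\prod_i\mu_i(h_i)$ with
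$$J(\pi)\le N^{4\lambda}\Big(\sum_{\boldsymbol h}\sqrt{\mu(\boldsymbol h)\,q_{\boldsymbol s,\boldsymbol a(\boldsymbol h)}(\alpha(\boldsymbol h))}\Big)^2=N^{4\lambda}\Big(\mathbb E_\mu\sqrt{q_{\boldsymbol s,\boldsymbol a(\boldsymbol h)}\big(\alpha(\boldsymbol h)/\mu(\boldsymbol h)\big)}\Big)^2.$$

Use Jensen's inequality to move the square inside the expectation over $\boldsymbol s$, and apply Lemma A.5 conditionally on $\boldsymbol s$. This yields
$$J(\pi)\le N^{4\lambda+1}\sum_{\boldsymbol h:\,\mu(\boldsymbol h)>0}\ \sum_{\boldsymbol a}\mu(\boldsymbol a\mid\boldsymbol s)\,q_{\boldsymbol s,\boldsymbol a}(\alpha(\boldsymbol h)), \tag{4}$$
where $\mu(\boldsymbol a\mid\boldsymbol s)$ is the conditional law of $\boldsymbol a(\boldsymbol h)$ given $\boldsymbol s$.

Since $\mu$ is a product law, $\mu(\boldsymbol a\mid\boldsymbol s)=\prod_i\mu_i(a^i\mid s^i)$. Let $\pi'$ agree with $\pi$ except at position $j$ of each block $i$, where it draws its action from $\mu_i(\cdot\mid s^i)$. Where this law is undefined, let it act arbitrarily. The double sum in (4) is at most $J(\pi')$. Finally, $J$ is affine in each new action distribution, so we can make them deterministic without decreasing $J$.

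**Step 4: Conclusion.** Apply Step 3 for $j=L,\dots,2$. Position 1 is already memoryless, since the history within a block at that position is a single state. Therefore
$$V(\Sigma)\le S^{k-1}N^{2\lambda+(L-1)(4\lambda+1)}V_{\rm mls}(\Sigma)\le S^{k-1}N^{L(4\lambda+1)}V_{\rm mls}(\Sigma).$$
The second claim follows by taking $k=\min\{H,\lceil\sqrt{HB/\log S}\rceil\}$. ∎

### C.2 Proof of Theorem 4.2

A context is a string $(b_1,\dots,b_{k+1})\in\{\pm1\}^{k+1}$. Model $\theta$ is uniform on the $2^k$ strings with product $+1$, and $\theta'$ is uniform on those with product $-1$. Every proper subset of the bits is uniform in both models.

Let $n=\lfloor(H-1)/k\rfloor$ and $\eta\in(0,1)$. The states are *waiting*, *ready* and an absorbing sink. The episode has $k$ stages of $n$ steps, and all unspecified rewards are zero.

In each stage, a surviving agent first becomes ready at step $j\in[n]$ with probability $\eta^{-j}/Z$, where $Z=\sum_{j=1}^n\eta^{-j}$. This happens independently across stages and is implemented by time-dependent hazard rates. The agent is waiting before that step, and its actions there have no effect. It then stays ready for the rest of the stage unless it enters the sink.

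For a ready agent at step $t$ of stage $i$, action 0 does nothing. Action 1 gives reward $b_i$ with probability $\eta^t$, and otherwise leads to the sink. At time $kn+1$, a surviving agent receives $b_{k+1}$. Any later steps are idle.

For a policy that ignores rewards, $\mathrm{TV}(\pi)$ is the probability that all $k+1$ bits are shown. With memory, play action 1 exactly when first ready in each stage. This gives distance $(n/Z)^k$.

A deterministic memoryless policy specifies, for each stage, a set $F\subseteq[n]$ of steps at which it plays 1 when ready. It sees that stage's bit and survives with probability
$$\frac1Z\sum_{j\le\max F}\eta^{-j}\prod_{t\in F,\ t\ge j}\eta^t\le\frac{1+n\eta}{Z}.$$
Here the term $j=\max F$ equals 1, every other term is at most $\eta$, and an empty $F$ gives probability zero. The stages multiply, so the ratio of the two maxima is at least $(n/(1+n\eta))^k$. Let $\eta\to0$. ∎

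### C.3 Proof of Theorem 4.3

**One context.** Here
$$1-\mathrm{Hel}^2(\pi)=\sum_{\mathcal T}\pi(\mathcal T)\sqrt{\nu(s_1)\nu'(s_1)}\prod_t\sqrt{P_t(y_t\mid s_t,a_t)\,P'_t(y_t\mid s_t,a_t)}.$$
All factors are nonnegative, so backward induction gives a memoryless minimizer. The ratio is 1.

**Upper bound.** We have $\mathrm{Hel}^2(\pi)=\sum_{\mathcal T}\pi(\mathcal T)F(\mathcal T)$, with $F\ge0$ independent of $\pi$. Let $\psi$ copy the first action of $\pi$ and then act uniformly. Then $\psi$ is memoryless and $\psi(\mathcal T)\ge A^{-(H-1)}\pi(\mathcal T)$.

**Lower bound.** We use two contexts, a live state, an absorbing sink with zero rewards, and actions $\{0,\dots,A-1\}$. Put $\kappa_1=1$ and $\kappa_2=3$, and fix $\eta\in(0,1)$. The agent starts live and always survives step 1. In context $m$, the dynamics are as follows.

- For $t\in[H-1]$, an agent that survives step $t$ receives reward $b_t/A$. The digit $b_t\in\{0,\dots,A-1\}$ has probability $\eta^{-\kappa_mA^{t-1}b_t}/Z_{m,t}$, where $Z_{m,t}$ normalizes.
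- It survives step $t+1$ with probability $\eta^{\kappa_mA^{t-1}a_{t+1}}$. Otherwise it enters the sink with reward zero.
- An agent that survives step $H$ receives a sign as its reward. In context 1, the sign is $+1$ under $\theta$ and $-1$ under $\theta'$. In context 2, it is uniform under both.

Both models have weights $w_m=C\prod_tZ_{m,t}$, where $C$ normalizes. They differ only in the final sign.

Put $v=\sum_{t=1}^{H-1}A^{t-1}(a_{t+1}-b_t)$. Under a deterministic policy, the joint probability of context $m$, digits $b$ and survival is $C\eta^{\kappa_mv}$. Each $b$ therefore contributes $C\varphi(v)$ to $\mathrm{Hel}^2$, where
$$\varphi(v)=\Big(\sqrt{\eta^v+\eta^{3v}/2}-\sqrt{\eta^{3v}/2}\Big)^2\le\frac{\eta^{2v}}{\eta^v+\eta^{3v}}\le\eta^{|v|},\qquad\varphi(0)=2-\sqrt3.$$

The policy $a_{t+1}=b_t$ achieves $CA^{H-1}\varphi(0)$. A deterministic memoryless policy plays a fixed sequence while live. By uniqueness of base-$A$ expansions, it has $v=0$ for exactly one $b$, and $|v|\ge1$ for all others. It thus achieves at most $C(\varphi(0)+A^{H-1}\eta)$. The ratio tends to $A^{H-1}$ as $\eta\to0$. ∎
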